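# Camouflaged Replication: The Limits of Robust Payoff-Allocation in Machine Learning Marketplaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Data marketplaces pay sellers according to the accuracy of models trained on their data, and a seller can cheat by acting under false identities. Known replication-robust payoff-allocations prevent this when replicas are exactly redundant. Real learners have that property only approximately, and a market can check it only on the coalitions it can afford to train on. We determine how much robustness survives. Suppose that there are $n$ honest sellers, that an attacker uses $k$ identities which are redundant up to an error $\delta$, and that the market evaluates $q$ coalitions. Over all anonymous payoff rules satisfying a weak fairness condition, linear or not, the smallest possible worst-case gain of the attacker is

$$(1+o(1))\,\delta\sqrt{\frac{nk}{2(n+k)\ln q}}$$

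when $q$ is superpolynomial in $n+k$ and subexponential in $\min\{n,k\}$. We also determine its order for polynomial budgets. In every market of small sellers, a single attack with data of vanishing worth takes almost all the revenue from every anonymous rule that distributes the revenue using polynomially many evaluations. Finally, we give a rule that distributes all the revenue, equals the Shapley value in submodular markets, and limits such takeovers optimally, up to a constant factor, in all monotone markets.

## 1 Introduction

A machine learning (ML) marketplace trains a model on data from many sellers, charges a buyer for its accuracy, and divides the fee. Data can be copied and accounts are cheap, so the division must withstand a seller who appears many times.

Han et al. [9] studied this problem under two assumptions: accuracy is submodular, and a second copy of a dataset adds nothing to a coalition. They showed that replication pays under the Shapley value. It does not pay under Leave-one-out, the Banzhaf value or their Robust Shapley value. Their experiments support the assumptions approximately, with small violations. They also compute payoffs by sampling, since each coalition value costs a training run.

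These two practical facts interact. An attacker can place small violations deliberately, and a market that samples may never see them. This leads to our question: *how robust can any payoff-allocation be, when redundancy is approximate and evaluations are limited?* We make the following contributions:

1. We determine the optimal robustness over all reasonable anonymous rules, including the leading constant (Section 4.1). The rules may be randomized, adaptive and nonlinear.
2. We give a *camouflage attack* on every market of small sellers (Section 4.1). If each of $n$ sellers contributes $O(1/n)$, then data worth $O(\sqrt{\log n/n})$ captures 99% of the revenue under every anonymous, efficient rule with a given polynomial budget.
3. We separate the three robust solution concepts of [9] (Section 4.2). The gains under Leave-one-out and the Banzhaf value grow without bound in the number of identities. The Robust Shapley value is nearly optimal for polynomial budgets.
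4. We design matching defences that leave the Leave-one-out, Banzhaf and Shapley payoffs unchanged in submodular markets (Section 5). The last one distributes all the revenue, and its guarantee needs neither assumption of [9].

Section 6 realizes an attack with identical copies of one data point and a linear learner. All proofs are in the appendix.

## 2 Background

**Cooperative Games.** A game on a set $M$ of $m\ge2$ players is a monotone function $w:2^M\to[0,1]$ with $w(\emptyset)=0$. We write $MC_j(X)=w(X\cup\{j\})-w(X\setminus\{j\})$. The game is *submodular* if each $MC_j$ is non-increasing in $X$.

**Multilinear Extension.** For $y\in[0,1]^M$, let $P_y$ be the law of a coalition containing each $j$ independently with probability $y_j$. Put $W(y)=\mathbb E_{X\sim P_y}w(X)$, so that $\partial_jW(y)=\mathbb E_{X\sim P_y}MC_j(X)$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_R$ for the indicator of $R$. Let $Q$ be the law of a coalition drawn by choosing a uniform size in $\{0,\dots,m\}$ and then a uniform set of that size.

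**Solution Concepts.** *Leave-one-out* (LOO) pays $MC_j(M)$. The *Banzhaf value* pays $\partial_jW(\frac12\mathbf 1)$, and the *Shapley value* pays $\int_0^1\partial_jW(p\mathbf 1)\,dp$ [15]. Let $z_j(c)$ be the mean contribution of $j$ to coalitions of $c$ other players. The Shapley value and the *Robust Shapley value* [9] both have the form

$$\frac1m\sum_{c=0}^{m-1}\theta_c\,z_j(c),\qquad 0\le\theta_0\le\dots\le\theta_{m-1}=1. \tag{1}$$

The former has $\theta_c=1$. The latter has $\theta_c=\binom{m-1}{c}/\binom{m-1}{\lfloor (m-1)/2\rfloor}$ for $c<\lfloor (m-1)/2\rfloor$, and $\theta_c=1$ otherwise.

## 3 Data Market Game and Approximate Replication

### 3.1 The Market Game

Players are seller identities, and $w(X)$ is the accuracy gained by training on the data of $X$. The market learns about $w$ only by evaluating coalitions.

### 3.2 Solution Concepts with Limited Evaluations

A *rule with budget $q$* is a randomized algorithm that adaptively evaluates at most $q$ coalitions and outputs non-negative payoffs. The budget may depend on $m$, and other computation is unrestricted. We write $\varphi_j(w)$ for the expected payoff of $j$, and $\varphi_R(w)=\sum_{j\in R}\varphi_j(w)$. We consider the following properties.

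(A1) **Anonymity:** relabelling the players relabels the expected payoffs.

(A2) **$c$-Reasonableness:** in every submodular game, $c\cdot MC_j(M)\le\varphi_j(w)\le w(\{j\})$.

(A3) **Feasibility:** the payoffs always sum to at most $w(M)$.

(A4) **Efficiency:** the payoffs always sum to $w(M)$.

All rules in this paper satisfy (A1), which can be enforced by shuffling the labels first. The other properties are assumed only where stated. A $1$-reasonable rule is called *reasonable*, after Milnor [13]: in submodular games it pays each seller between its smallest and largest marginal contribution. Every semivalue is reasonable, and the Robust Shapley value is $\frac12$-reasonable.

### 3.3 Approximate Replication

**Definition 3.1 (Attack).** Let $v$ be a game on $H\cup\{i\}$, where $H$ consists of $n\ge1$ honest sellers. In an *attack*, seller $i$ is replaced by a set $R$ of $k\ge1$ identities. The result is a game $w$ on $M=H\cup R$ such that

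$$w(S)=v(S),\qquad w(S\cup T)\le v(S\cup\{i\})\qquad\text{for all }S\subseteq H,\ T\subseteq R.$$

The *defect* of the attack and the *worth* of the attacker are

$$\delta=\max_{S,\;T\ne\emptyset}\big[v(S\cup\{i\})-w(S\cup T)\big],\qquad a=\max_S\big[v(S\cup\{i\})-v(S)\big].$$

Thus false identities never harm a coalition, and never give it more than the original data would. We have $0\le\delta\le a$, and $\delta=0$ is exactly the redundant replication of [9]. Throughout,

$$m=n+k,\qquad d=\frac{nk}{n+k},\qquad\text{so that}\quad \tfrac12\min\{n,k\}\le d\le\min\{n,k\}.$$

## 4 Limits of Replication-Robustness

### 4.1 Definitions and General Results

**Definition 4.1 (Gain Factor).** The *gain factor* of a rule at $(n,k)$ is the least $\gamma\ge0$ such that

$$\varphi_R(w)\le\varphi_i(v)+\gamma\delta$$

for every attack on a submodular game $v$. It is infinite if no such $\gamma$ exists. Let $\gamma^*(n,k,q)$ be the infimum of the gain factors of reasonable rules with budget $q$.

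Finite gain factors imply replication-robustness in the sense of [9]. Their size measures how quickly that guarantee deteriorates. Our main result identifies the optimum.

**Theorem 4.1 (Optimal robustness).** If $\ln q/\ln m\to\infty$ and $d/\ln q\to\infty$, then

$$\gamma^*(n,k,q)=(1+o(1))\sqrt{\frac{d}{2\ln q}}.$$

Moreover, $1+\gamma^*(n,k,q)=\Theta\big(1+\sqrt{d/\ln q}\big)$ uniformly over all $n$, $k$ and $q\ge(2m)^5$.

In particular, when $k=n$, a bounded gain factor requires $2^{\Omega(n)}$ training runs. The upper bound is Theorem 5.1. The lower bound is the following statement, which also bounds the *ratio* of the attacker's payoff to its honest payoff.

**Theorem 4.2.** For all $n,k,q$, let

$$\Gamma=\Big(\frac{k}{k+1}\Big)^{3/2}\sqrt{\frac{d}{2\ln(2m^2q)}}.$$

There is an additive game $v$, with $v(\{i\})=a>0$, and an attack $w$ with the following properties.

- Every $c$-reasonable rule with budget $q$ has $\varphi_i(v)\le a$ and $\varphi_R(w)\ge c\,\Gamma a$. Its gain factor is therefore at least $c\,\Gamma-1$.
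- Every efficient rule with budget $q$ has $\varphi_R(w)\ge\Gamma a$.

The proof adapts a pair of hard functions of Horel and Singer [10]. The next theorem shows that the vulnerability is not confined to a specially chosen market.

**Theorem 4.3 (Camouflage attack).** Let $u$ be any game on $H$. Let $\Delta_j$ be the largest marginal contribution of $j$, and put $\sigma^2=\sum_j\Delta_j^2$. Fix an integer $K\ge2$, a budget $q$ and $\varepsilon\in(0,1)$. One can add to $u$ a seller of worth at most

$$\sigma\sqrt{2\ln(2q/\varepsilon)}$$

who contributes nothing to the grand coalition and has an attack with $(K-1)n$ identities such that

$$\varphi_H(w)\le(1/K+\varepsilon)\,u(H)$$

for every feasible rule with budget $q$. If the rule is efficient, the attacker receives the rest of $u(H)$. When $u$ is submodular, the statement also holds with $\sigma^2=6\max_j\Delta_j$.

The attacker assigns $K-1$ decoys to each honest seller, and makes the value of a coalition depend only on how many members of each group it contains. The true value fluctuates around this symmetric value by about $\sigma$, so a small amount of data can absorb the difference on almost every coalition. The same attack works against all rules at once.

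### 4.2 Robustness Properties of Common Solution Concepts

**Theorem 4.4.** The gain factors of the common solution concepts are as follows.

| Solution concept | Gain factor |
|---|---|
| Leave-one-out | between $k-1$ and $k$ |
| Banzhaf value | between $\Omega(\sqrt k)-1$ and $\sqrt k$ |
| Robust Shapley value | at most $1+3\sqrt d$ |
| Shapley value | infinite for $k\ge2$ |

Nevertheless, the Shapley value pays an attacker at most $(1+3\sqrt d)\,a$ in total, whether or not $v$ is submodular.

**Discussion.** The attacker chooses $k$, whereas $d\le n$ whatever it does. Hence any positive defect allowance eventually defeats LOO and the Banzhaf value, even in a small market. The Robust Shapley value has no such weakness. By Theorem 4.2, it is within a factor $O(\sqrt{\log m})$ of optimal for polynomial budgets, up to an additive constant.

## 5 Computing Optimally Robust Payoff-Allocations

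### 5.1 Guarded Leave-one-out

> **Algorithm 1: Guarded LOO** (at most $(m+1)(B+2)$ evaluations)
>
> 1. Draw $X_1,\dots,X_B$ independently from $Q$, and draw a uniform order of the players.
> 2. Pay each $j$ the minimum of $MC_j(M),MC_j(X_1),\dots,MC_j(X_B)$ and its marginal contribution to its predecessors in the order.

**Theorem 5.1.** Guarded LOO is feasible and equals LOO on submodular games. If $B>(2m)^3$, its gain factor is at most

$$6+\frac{\sqrt{d/2}}{\sqrt{\ln B}-\sqrt{3\ln(2m)}}.$$

The rule knows neither $k$ nor $\delta$. Among its samples, some happen to contain unusually many of the attacker's identities and some unusually few. A defect of $\delta$ cannot keep these identities useful across that whole range.

### 5.2 Audited Banzhaf Value

LOO pays nothing for data that several sellers share. At the cost of a constant factor, the market can keep the more generous Banzhaf payoffs.

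> **Algorithm 2: Audit** ($4B$ evaluations)
>
> Repeat $B$ times: draw $X\sim Q$ and a uniform ordered pair $j\ne j'$, and *reject* if $MC_j(X\cup\{j'\})>MC_j(X\setminus\{j'\})$. If no trial rejects, *accept*.

The *audited Banzhaf value* pays nothing on rejection. On acceptance, it pays each $j$ the average of $MC_j$ over one or more fresh uniform coalitions.

**Theorem 5.2.** Let $B\ge2$. The audited Banzhaf value equals the Banzhaf value in expectation on submodular games. For any attack, with $\beta$ the Banzhaf value of $i$ in $v$,

$$\varphi_R(w)\le\beta+\min\{\delta,\beta\}\cdot\max\Big\{10,\;4\sqrt{d/\ln B}\Big\}+\delta\,m^3B^{-1/4}.$$

Up to the last term, no attack on a submodular market multiplies the honest payoff by more than $O(1+\sqrt{d/\ln B})$, however large its defect. For $B\ge m$, this matches the ratio in Theorem 4.2.

### 5.3 Distributing All Revenue without Submodularity

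An efficient rule has infinite gain factor for $k\ge2$, because among identical sellers replication raises a share from $1/(n+1)$ to $k/(n+k)$; see [1]. We can still ask that no attacker receive much more than its worth. For any coalition $R$, define

$$a(R)=\max_X\big[w(X\cup R)-w(X\setminus R)\big],\qquad d(R)=\frac{|R|\,(m-|R|)}{m}.$$

In an attack, $a(R)\le a$ and $d(R)=d$.

**Theorem 5.3.** There is an absolute constant $C$ such that, for $0<\varepsilon\le\frac12$ and $q\ge(m/\varepsilon)^C$, Algorithm 3 is an efficient rule with budget $q$. It equals the Shapley value in expectation on submodular games. In every game, every coalition $R$ satisfies

$$\varphi_R(w)\le C\Big(\sqrt{d(R)/\ln q}+\ln m\Big)\,a(R)+\varepsilon.$$

When the audit rejects, the algorithm walks from almost no participation to almost full participation, always advancing the coalition that is currently cheapest. Put $z=1/(8m)$, $\kappa=\ln(8m)$ and $\eta_R=\sqrt{\ln q/(8d(R))}$. For $0<p<1-z$, define a step and a weight by

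$$\psi_\eta(p)=p+\min\Big\{\eta\sqrt{p(1-p)},\ \tfrac12p(1-p)\Big\},\qquad \omega(p)=\frac{1-p}{p}\,e^{-2\kappa\arcsin\sqrt p}.$$

For $p\ge1-z$, put $\psi_\eta(p)=p$ and $\omega(p)=0$. Let $y^R$ be the result of applying $\psi_{\eta_R}$ to the coordinates of $y$ in $R$.

> **Algorithm 3: Audited Shapley value with a greedy fallback**
>
> 1. If $w(M)=0$, pay nothing. Otherwise run the audit with $B=\lfloor q/16\rfloor$. If it accepts, pay marginal contributions along a uniform order and stop.
> 2. Set $y=z\mathbf 1$ and $x=0$. While some $\omega(y_j)$ is positive:
>    - Estimate $W(y^R)-W(y)$ by $\hat g(R)\ge0$ for all $\emptyset\ne R\subsetneq M$, using shared samples (Appendix A.6).
>    - Among those $R$ with a positive denominator, choose one minimizing the price $\hat g(R)\big/\sum_j[\omega(y_j)-\omega(y^R_j)]$.
>    - Add this price times $\omega(y_j)-\omega(y_j^R)$ to each $x_j$, and set $y\leftarrow y^R$.
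> 3. Divide $w(M)$ in proportion to $x$, or equally if $x=0$.

Theorem 4.2 shows that the square-root term is needed. The logarithm is needed even with unlimited evaluations.

**Theorem 5.4.** For every $m\ge3$ there is a game with $w(M)=1$ in which every efficient rule pays more than $\frac12$ to some coalition with $a(R)\le1/\lfloor\log_2(m+1)\rfloor$.

Thus, for the budgets in Theorem 5.3 and up to a small additive error, the best factor that an efficient rule can guarantee between payoff and worth over all coalitions is $\Theta(\sqrt{m/\ln q}+\ln m)$.

## 6 An Example with a Concrete Learner

Definition 3.1 is a worst-case model. We now show that camouflage can arise from plain copying.

Let $e_0,\dots,e_n$ be orthonormal features and put $b=\sqrt{(n/2)\ln(2q/\varepsilon)}$. We absorb labels into the feature vectors, so that every label is $+1$. The learner sums its training vectors to obtain $\vartheta$. On input $x$ it predicts $+1$ with probability $(1+\operatorname{clip}\langle\vartheta,x\rangle)/2$, where clipping is to $[-1,1]$. The validation set gives weight $1$ to each of $e_1,\dots,e_n$ and weight $b$ to $e_0$.

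Honest seller $j$ holds the point $e_j-e_0/(2b)$, so the honest sellers share a slight bias. The attacker holds $n$ copies of the point $e_0/(2b)$ and submits them under $n$ identities. Up to a fixed scale, the accuracy gain of a coalition $X$ with honest part $S$ is

$$w(X)=\operatorname{median}\{\,|S|-b,\ |X|/2,\ |S|+b\,\}.$$

On this scale the revenue is $n$, and the attacker's worth is at most $2b$.

**Corollary 6.1.** In this market, every reasonable or efficient rule with budget $q$ pays the attacker at least $(\frac12-\varepsilon)\,n$.

For polynomial $q$, the attacker influences only an $O(\sqrt{\log n/n})$ fraction of the validation set and takes nearly half the revenue.

## 7 Related Work

Agarwal et al. [1] addressed replication in data markets through similarity penalties, and Ohrimenko et al. [14] through markets in which sellers are also buyers. We build on the model of Han et al. [9]. A later version of their paper adds an upper bound on the benefit of slightly perturbed replicas. Mazorra and Della Penna [11] determined the revenue that Sybil-proofness costs among identical players. Burnat and Davidson [4] showed that exact Shapley payments conflict with unrestricted false-name-proofness, and obtained positive results from provenance and similarity evidence. Wang et al. [21] attacked particular attribution methods by perturbing data. To our knowledge, none of these works relates the robustness achievable by arbitrary rules to the number of evaluations.

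The closest technical precedent is Horel and Singer [10], who proved that maximizing approximately submodular functions is hard once the relative error exceeds about $n^{-1/2}$. The hidden set and the symmetric function in Theorem 4.2 are essentially theirs. We make the construction a monotone attack and show that it is asymptotically optimal. Theorem 4.3 applies the symmetrization idea of Vondrák [20] to an arbitrary honest market. A square-root threshold between hiding and identifying a set also underlies database reconstruction [7].

Our audit uses the square test studied by Seshadhri and Vondrák [17]. Reusing samples throughout a neighbourhood is an idea from parallel convex optimization [3, 5]. The fallback in Algorithm 3 combines it with dual fitting for greedy set cover [6] and exponential weights [8]. Theorem 5.4 uses the standard integrality-gap instance for set cover [18].

## 8 Conclusions

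We determined the optimal robustness of payoff-allocation when replicas are approximately redundant and coalition evaluations are limited. An attacker can amplify a defect by about $\sqrt{d/(2\ln q)}$, and a simple sampling rule concedes no more. Every market of many small sellers is exposed to a takeover.

The lower bounds concern rules that see only coalition values. They do not apply to markets that inspect data or verify identities, and they do not assert that every learner admits every attack. The upper bounds assume exact evaluations of a monotone game. Algorithms 1 and 2 run in time polynomial in $m$ and $B$, while the fallback in Algorithm 3 needs exponential computation between evaluations. Removing that cost remains open.

## Appendix A: Proofs

### A.1 Probabilistic Tools

We use three published inequalities.

**(T1)** [12] If $f$ is a function of independent variables and changing the $j$-th changes $f$ by at most $c_j$, then $\Pr[f-\mathbb Ef\ge t]\le\exp(-2t^2/\sum_jc_j^2)$. The same holds for the lower tail.

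**(T2)** [16] If $H'$ is a uniform $n$-subset of $M$ and $X\subseteq M$ is fixed, then

$$\Pr\Big[\big||X\cap H'|-\tfrac nm|X|\big|\ge t\Big]\le2\exp\Big(-\frac{2t^2m}{n(m-n+1)}\Big).$$

**(T3)** [2, 19] If $u$ is a submodular game with marginal contributions at most $\Delta$, $X\sim P_y$ and $\mu=\mathbb Eu(X)$, then

$$\Pr[|u(X)-\mu|\ge t]\le2\exp\Big(-\frac{t^2}{\Delta(2\mu+2t/3)}\Big).$$

For $y^\circ\in(0,1)^M$, define

$$D(y\|y^\circ)=\sum_j\frac{(y_j-y_j^\circ)^2}{y_j^\circ(1-y_j^\circ)}.$$

**Lemma A.1.**

(i) $P_y(A)\le\big(e^{D(y\|y^\circ)}P_{y^\circ}(A)\big)^{1/2}$ for every event $A$.

(ii) Let $\mathcal Y$ be a finite set of points with $D(y\|y^\circ)\le D_0$. Then $O(e^{D_0}\tau^{-2}\ln(2|\mathcal Y|/\alpha))$ evaluations estimate $W(y)$ within $\tau\le1$ for all $y\in\mathcal Y$, with failure probability at most $\alpha$.

(iii) $P_{p\mathbf 1}(A)\le(m+1)Q(A)$ for all $p$ and $A$.

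(iv) If $y$ equals $t$ on $R$ and $p$ elsewhere, and $\bar p$ is the mean of its coordinates, then $\sum_j(y_j-\bar p)^2=d(R)(t-p)^2$.

*Proof.* Under $P_{y^\circ}$, the ratio $P_y/P_{y^\circ}$ has second moment

$$\prod_j\Big(1+\frac{(y_j-y_j^\circ)^2}{y_j^\circ(1-y_j^\circ)}\Big)\le e^{D(y\|y^\circ)}.$$

Cauchy–Schwarz gives (i).

For (ii), sample $X\sim P_{y^\circ}$. The variable $w(X)P_y(X)/P_{y^\circ}(X)$ has mean $W(y)$ and variance at most $e^{D_0}$. By Chebyshev's inequality, an average of $\lceil4e^{D_0}/\tau^2\rceil$ samples is within $\tau$ with probability at least $\frac34$. Take the median of $O(\ln(2|\mathcal Y|/\alpha))$ averages and apply a union bound. The same samples serve all $y$.

Part (iii) follows from $P_{p\mathbf 1}(X)\le\binom m{|X|}^{-1}=(m+1)Q(X)$. Part (iv) is a direct calculation. ∎

### A.2 Proofs for Sections 4.1 and 6

**Lemma A.2.** Let $w,w^*$ be games on $M=H\cup R$. Let $\pi$ be a random permutation of $M$ with $\Pr[\pi(j)\in R]=k/m$ for every $j$. Suppose that $\Pr[w(\pi X)\ne w^*(X)]\le\varepsilon/q$ for every $X$. Then every rule with budget $q$ satisfies

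$$\varphi_R(w)\ge(k/m-\varepsilon)\,\varphi_M(w^*).$$

If the rule is feasible, then also $\varphi_H(w)\le\frac nm w^*(M)+\varepsilon\,w(M)$.

*Proof.* Put $w^\pi(X)=w(\pi X)$. By anonymity,

$$\varphi_R(w)=\mathbb E_\pi\sum_j\mathbb 1[\pi(j)\in R]\,\varphi_j(w^\pi),$$

and likewise for $H$.

Fix the coins of the rule and run it on $w^*$. Its queries and its output $x^*$ do not depend on $\pi$. Let $E$ be the event that $w^\pi$ agrees with $w^*$ on these queries. Then $\Pr[E]\ge1-\varepsilon$, and on $E$ the rule also outputs $x^*$ on $w^\pi$.

For each $j$ we have $\Pr[E\text{ and }\pi(j)\in R]\ge k/m-\varepsilon$. Payoffs are non-negative, so averaging over the coins gives the first claim. For the second, the event $E$ contributes at most $\frac nm\sum_jx_j^*\le\frac nmw^*(M)$, and its complement contributes at most $\varepsilon w(M)$. ∎

**Proof of Theorem 4.2.** Let

$$b=\sqrt{\frac{2n(k+1)}{m}\ln(2m^2q)},$$

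and measure all values in units of $1/(n+b)$. Let $v$ be additive, with value $1$ for each honest seller and $a=b$ for seller $i$. Define

$$w^*(X)=\min\Big\{|X|,\ \frac nm|X|+\frac b2\Big\},\qquad w(X)=\operatorname{median}\{|X\cap H|,\ w^*(X),\ |X\cap H|+b\}.$$

A median of monotone functions is monotone. For $X\subseteq H$ we have $w^*(X)\le|X|$, so $w(X)=|X|$. Also $w(X)\le|X\cap H|+b$. Hence $w$ is an attack, with defect at most $b$.

Let $\pi$ be a uniform permutation, and note that $w^*(\pi X)=w^*(X)$. If $|\pi X\cap H|$ is within $b/2$ of $n|X|/m$, then

$$|\pi X\cap H|\le w^*(X)\le|\pi X\cap H|+b,$$

so $w(\pi X)=w^*(X)$. By (T2), this fails with probability at most $1/(m^2q)$. Lemma A.2 therefore applies with $\varepsilon=1/m^2$.

The game $w^*$ is a concave function of $|X|$, so it is submodular. All its marginal contributions are at least $n/m$. Thus $\varphi_M(w^*)\ge cn$ for a $c$-reasonable rule. The same holds with $c=1$ for an efficient rule. We obtain

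$$\varphi_R(w)\ge cn\Big(\frac km-\frac1{m^2}\Big)\ge c\Big(1-\frac1m\Big)d\ge c\,\frac{k}{k+1}\,d=c\,\Gamma b.$$

Finally, (A2) gives $\varphi_i(v)\le b$. ∎

**Proof of Theorem 4.3.** Let $b=\sigma\sqrt{2\ln(2q/\varepsilon)}$. Extend $u$ by $v(S\cup\{i\})=\min\{u(S)+b,\ u(H)\}$. Seller $i$ has worth at most $b$ and adds nothing to $H$.

Let $M=H\times\{1,\dots,K\}$, identifying honest seller $j$ with $(j,1)$. For $X\subseteq M$, let $y_j(X)$ be the fraction of the group $\{j\}\times\{1,\dots,K\}$ that lies in $X$, and let $\operatorname{supp}X=\{j:y_j(X)>0\}$. With $U$ the multilinear extension of $u$, define

$$w^*(X)=\min\{u(\operatorname{supp}X),\ U(y(X))+b/2\},$$
$$w(X)=\operatorname{median}\{u(X\cap H),\ w^*(X),\ u(X\cap H)+b\}.$$

Both are games, and $w(M)=w^*(M)=u(H)$. For $X\subseteq H$ we have $w^*(X)\le u(X)$, so $w(X)=u(X)$. Also $w(X)\le\min\{u(X\cap H)+b,\ u(H)\}$. Hence $w$ is an attack.

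Let $\pi$ permute each group uniformly and independently. Then $w^*(\pi X)=w^*(X)$. The set $S=\pi X\cap H$ has law $P_{y(X)}$ and lies in $\operatorname{supp}X$. By (T1),

$$\Pr\big[|u(S)-U(y(X))|>b/2\big]\le2e^{-b^2/(2\sigma^2)}=\varepsilon/q. \tag{2}$$

Outside this event, $u(S)\le w^*(X)\le u(S)+b$, and so $w(\pi X)=w^*(X)$. Lemma A.2, with $n/m=1/K$, proves the claim.

Now let $u$ be submodular and $\Delta=\max_j\Delta_j$. For $t\le1$, the bound in (T3) is at most $2e^{-3t^2/(8\Delta)}\le2e^{-2t^2/(6\Delta)}$, and deviations above $1$ are impossible. So (2) also holds with $\sigma^2=6\Delta$. ∎

**Proof of Corollary 6.1.** Take $w^*(X)=|X|/2$ and a uniform permutation $\pi$. By (T2), $\Pr[w(\pi X)\ne w^*(X)]\le2e^{-2b^2/n}=\varepsilon/q$. A reasonable or efficient rule has $\varphi_M(w^*)=n$. Apply Lemma A.2. ∎

**Proof of Theorem 4.1.** Let $q\ge(2m)^5$ and $B=\lfloor q/(m+1)\rfloor-2$, so that $B\ge q/(2m)$. Guarded LOO is reasonable and has budget $q$. Theorems 4.2 and 5.1 give

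$$\max\{0,\Gamma-1\}\le\gamma^*\le6+\frac{\sqrt{d/2}}{\sqrt{\ln q-\ln(2m)}-\sqrt{3\ln(2m)}}.$$

The denominator is at least $(\sqrt{4/5}-\sqrt{3/5})\sqrt{\ln q}$, and $\Gamma=\Omega(\sqrt{d/\ln q})$. This proves the uniform statement. In the asymptotic regime, $k\ge d\to\infty$, and both bounds are $(1+o(1))\sqrt{d/(2\ln q)}$. ∎

### A.3 Proof of Theorem 4.4

**Reduction.** Let $w_0$ be the attack with $k$ identities and defect $0$. Then $g=w_0-w$ takes values in $[0,\delta]$. For submodular $v$, Theorems 4.4 and 4.5 of [9] state that $\varphi_R(w_0)\le\varphi_i(v)$ for LOO, the Banzhaf value and the Robust Shapley value. These values are linear and extend to all set functions, so the gain is at most $|\varphi_R(g)|$.

**LOO and Banzhaf value.** For LOO, $|\varphi_R(g)|\le k\delta$. For the Banzhaf value, let $X$ be uniform and let $\xi_r=\pm1$ record whether $r\in X$. Then

$$|\varphi_R(g)|=2\,\Big|\mathbb E\Big[\big(g(X)-\tfrac\delta2\big)\sum_{r\in R}\xi_r\Big]\Big|\le\delta\sqrt k. \tag{3}$$

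For the lower bounds, take $v$ additive with $v(\{i\})=a$, and $w(S\cup T)=v(S)+a\,\mathbb 1[|T|\ge t]$. With $t=k$, LOO pays the attacker $ka$. With $t=\lceil k/2\rceil$, the Banzhaf value pays it $ak\binom{k-1}{t-1}2^{1-k}=\Omega(a\sqrt k)$.

**Values of the form (1).** For $|X|=c$, put $Z(X)=|X\cap R|-kc/m$. With $\theta_{-1}=\theta_m=0$, the coefficient of $g(X)$ in $\varphi_R(g)$ is

$$\binom mc^{-1}\Big[\frac km(\theta_{c-1}-\theta_c)+Z(X)\Big(\frac{\theta_{c-1}}c+\frac{\theta_c}{m-c}\Big)\Big],$$

where the second term is absent for $c\in\{0,m\}$.

The positive differences $\theta_{c-1}-\theta_c$ sum to $1$ and the negative ones to $-1$. So the first terms contribute at most $\delta$ in absolute value.

On sets of size $c$, $Z$ has mean $0$ and variance $c(m-c)nk/(m^2(m-1))$. We may therefore replace $g$ by $g-\delta/2$ in the second terms, which contribute at most

$$\frac\delta2\sqrt{\frac{nk}{m-1}}\;\sum_{c=1}^{m-1}\frac1{\sqrt{c(m-c)}}\le\frac{\pi\delta}2\sqrt{2d}\le3\delta\sqrt d.$$

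Here convexity bounds the sum by $\int_0^m(t(m-t))^{-1/2}dt=\pi$. This proves the bound for the Robust Shapley value.

For the Shapley value, apply the same estimate to $g(X)=w(X)-v(X\cap H)\in[0,a]$, which has $\varphi_R(g)=\varphi_R(w)$. Its gain factor is infinite by the example of identical sellers in Section 5.3. ∎

### A.4 Proof of Theorem 5.1

Marginal contributions along an order sum to $w(M)$, so the rule is feasible. In a submodular game the minimum is $MC_j(M)$. If $k=1$, the attacker receives at most $w(M)-w(H)\le\varphi_i(v)$. Assume from now on that $k\ge2$.

Put $\ell=\ln(2m)$ and

$$L=\min\Big\{\frac d2,\ \big(\sqrt{\ln B}-\sqrt{3\ell}\big)^2\Big\},\qquad h^2=\frac L{4L+2d},\qquad \mu=\frac14-h^2.$$

Then $h^2\le\frac18$, $\mu\ge\frac18$ and $dh^2/(2\mu)=L$. For $|t-\frac12|\le h$, let $y(t)$ equal $\frac12$ on $H$ and $t$ on $R$.

**Step 1: the samples reach every event that is likely under $P_{y(t)}$.** We claim that for every event $A$,

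$$(1-Q(A))^B\le1-P_{y(t)}(A)+1/m. \tag{4}$$

If $Q(A)\ge\ell/B$, the left side is at most $e^{-\ell}\le1/m$, and we are done.

Otherwise, let $\bar p$ be the mean coordinate of $y=y(t)$, and put $\Lambda=\ln(P_y/P_{\bar p\mathbf 1})$. Under $P_y$, this is a sum of independent terms, one for each coordinate. On $[\frac12-h,\frac12+h]$ we have $p(1-p)\ge\mu$. The mean of the $j$-th term is a Bernoulli relative entropy, which is at most $(y_j-\bar p)^2/(2\mu)$ by Taylor's theorem. Its two values differ by a difference of log-odds, which is at most $|y_j-\bar p|/\mu$.

By Lemma A.1(iv), $\mathbb E\Lambda\le L$, and the squared ranges sum to at most $2L/\mu\le16L$. By (T1), $P_y[\Lambda>L+\sqrt{8L\ell}\,]\le e^{-\ell}$. Lemma A.1(iii) now gives

$$P_y(A)\le e^{-\ell}+e^{L+\sqrt{8L\ell}}\,\frac{(m+1)\ell}B\le2e^{-\ell}=\frac1m.$$

Here we used $(m+1)\ell\le e^{2\ell}$ and $\ln B\ge(\sqrt L+\sqrt{3\ell})^2\ge L+\sqrt{8L\ell}+3\ell$. This proves (4).

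**Step 2: bounding one identity.** For $r\in R$, put $f_r=\min\{\delta,MC_r\}$. Since $k\ge2$, we have $MC_r(M)\le\delta$. So $r$ is paid at most $\min_{s\le B}f_r(X_s)$. Apply (4) to the events $\{f_r\le x\}$ and integrate over $x\in[0,\delta]$. This gives

$$\varphi_r(w)\le\mathbb E_{P_{y(t)}}f_r+\delta/m.$$

**Step 3: summing over identities.** Define $g(X)=w(X)-v((X\cap H)\cup\{i\})$ if $X$ meets $R$, and $g(X)=-\delta$ otherwise. Then $g$ takes values in $[-\delta,0]$. The marginal contribution of $r$ in $g$ equals that in $w$ when another member of $R$ is present, and is non-negative otherwise. With $G(t)=\mathbb E_{P_{y(t)}}g$, Step 2 yields

$$\varphi_R(w)\le G'(t)+\delta k(1-t)^{k-1}+\delta\le G'(t)+4\delta.$$

The last step uses $1-t\le0.854$ and $\max_kk\cdot0.854^{k-1}<3$. Averaging over $t\in[\frac12-h,\frac12+h]$,

$$\varphi_R(w)\le\delta\Big(\frac1{2h}+4\Big)=\delta\Big(\sqrt{1+\frac d{2L}}+4\Big).$$

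If $L=d/2$, this is below $6\delta$. Otherwise it is at most $\delta(5+\sqrt{d/(2L)})$ with $\sqrt L=\sqrt{\ln B}-\sqrt{3\ell}$. Since $\varphi_i(v)\ge0$, the theorem follows. ∎

### A.5 Proof of Theorem 5.2

Write $\Delta_{jj'}(X)=MC_j(X\cup\{j'\})-MC_j(X\setminus\{j'\})$. Let $\alpha(w)$ be the probability that the audit accepts. It equals $1$ on submodular games.

**Lemma A.3.** Let $\emptyset\ne R\subsetneq M$, and let $\lambda\ge0$ bound $\Delta_{rr'}(X)$ from above for all distinct $r,r'\in R$ and all $X$. Suppose that $0<p<1$, $0<h\le p/2$ and $4d(R)h^2\le p(1-p)\ln B$. Then

$$\alpha(w)\sum_{r\in R}\partial_rW(p\mathbf 1)\le\frac{W(p\mathbf 1)-W(p\mathbf 1-h\mathbf 1_R)}h+\lambda m^3B^{-1/4}.$$

*Proof.* Let $\nu$ be the probability that one trial rejects, so that $\alpha(w)\le e^{-B\nu}$. For $t\in[p-h,p]$, let $y(t)$ equal $t$ on $R$ and $p$ elsewhere, and put $G(t)=W(y(t))$.

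The mean coordinate $\bar p$ of $y(t)$ lies in $[p/2,p]$, so $\bar p(1-\bar p)\ge p(1-p)/2$. By Lemma A.1(iv), $D(y(t)\|\bar p\mathbf 1)\le\frac12\ln B$. Parts (i) and (iii) of that lemma, and concavity of the square root, give

$$G''(t)=\sum_{r\ne r'\in R}\mathbb E_{P_{y(t)}}\Delta_{rr'}\le\lambda\sum_{j\ne j'\in M}P_{y(t)}[\Delta_{jj'}>0]\le\lambda m^2B^{1/4}\sqrt{(m+1)\nu}.$$

Since $h\le1$, $G'(p)$ exceeds the non-negative quotient $(G(p)-G(p-h))/h$ by at most this amount. Multiply by $\alpha(w)\le\min\{1,e^{-B\nu}\}$, and use $e^{-B\nu}\sqrt\nu\le(2eB)^{-1/2}$. ∎

**Proof of the theorem.** The expected payoffs are $\alpha(w)$ times the Banzhaf values, which proves the first claim.

Suppose that $k\le3$. Exact replication has total Banzhaf value $k2^{1-k}\beta\le\beta$, so (3) gives $\varphi_R(w)\le\beta+\sqrt3\,\delta$. Each identity also has Banzhaf value at most $\beta$, so $\varphi_R(w)\le3\beta$. Together these give the bound.

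Suppose that $k\ge4$. Apply Lemma A.3 with $p=\frac12$ and $h=\min\{\frac1{10},\sqrt{\ln B/(16d)}\}$. We may take $\lambda=\delta$, because $\Delta_{rr'}(X)\le MC_r(X\cup\{r'\})\le\delta$.

Let $F(t)$ be the mean of $w(X)-v(X\cap H)$ when honest sellers appear independently with probability $\frac12$ and members of $R$ with probability $t$. By Definition 3.1, $0\le F\le\beta$ and

$$\beta\big(1-(1-t)^k\big)-\delta\le F(t)\le\beta\big(1-(1-t)^k\big).$$

The quotient in Lemma A.3 equals $(F(\frac12)-F(\frac12-h))/h$. It is at most $\beta/h$. It is also at most $\beta k\,0.6^{k-1}+\delta/h\le\beta+\delta/h$. Hence it is at most $\beta+\min\{\delta,\beta\}/h$, as required. ∎

### A.6 Proofs for Section 5.3

**Proof of Theorem 5.3.** The rule is efficient by construction. On submodular games the audit always accepts, so the expected payoff is the Shapley value. For the bound, rescale so that $w(M)=1$; scaling back only reduces the additive error. The cases $R=\emptyset$ and $R=M$ are trivial, so fix any other $R$. We take $C$ large enough that $B\ge\max\{m^{12},\sqrt q\}$ and $\ln q\ge2$.

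**Step 1: the accepting branch.** This branch contributes $\alpha(w)\int_0^1\sum_{r\in R}\partial_rW(p\mathbf 1)\,dp$. Each $\partial_rW$ is at most $a(R)$, so the range $p\le1/m$ contributes at most $a(R)$. For $p>1/m$, apply Lemma A.3 with $\lambda=a(R)$ and

$$h=\min\Big\{\frac p2,\ \sqrt{\frac{p(1-p)\ln B}{4d(R)}}\Big\}.$$

The quotient in that lemma is at most $a(R)/h$. Integrating, the branch contributes at most

$$a(R)\Big(2+2\ln m+2\pi\sqrt{d(R)/\ln B}\Big).$$

**Step 2: weights decrease geometrically.** For $p<1-z$ and $t\in[p,\psi_\eta(p)]$, we have $t(1-t)\le2p(1-p)$. Wherever $\omega$ is positive,

$$-(\ln\omega)'(t)=\frac1{t(1-t)}+\frac\kappa{\sqrt{t(1-t)}}.$$

So a step either sets the weight to zero or lowers its logarithm by at least $\frac14\min\{\kappa\eta,1\}$. Thus

$$\omega(\psi_{\eta_R}(p))\le(1-c_R)\,\omega(p),\qquad c_R=\tfrac15\min\{\kappa\eta_R,1\}. \tag{5}$$

All positive weights along the walk lie in $[e^{-(1+\pi)\kappa},e^\kappa]$. Every step size satisfies $\eta\ge m^{-1/2}$, and $\kappa\le2\sqrt m$. Hence each coordinate moves at most $53\sqrt m$ times. The walk ends within $J=53m^{3/2}$ rounds, whatever the estimates are.

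**Step 3: estimating all moves.** Consider a candidate coalition $R'$, and put $\eta=\eta_{R'}$. If $|R'|\le m/2$, then

$$D(y^{R'}\|y)\le\eta^2|R'|\le2\eta^2d(R')\le\tfrac12\ln q.$$

Otherwise, let $y^\circ$ be the result of applying $\psi_\eta$ to *all* coordinates of $y$. It differs from $y^{R'}$ only outside $R'$. Since $\psi_\eta(p)(1-\psi_\eta(p))\ge p(1-p)/2$,

$$D(y^{R'}\|y^\circ)\le2\eta^2(m-|R'|)\le4\eta^2d(R')=\tfrac12\ln q.$$

As $\eta$ depends only on $|R'|$, each round needs at most $m$ reference points.

Put $\tau=\varepsilon/(300m^{3/2})$. Apply Lemma A.1(ii) with fresh samples in each round, and replace negative estimates of $W(y^{R'})-W(y)$ by zero. Using $\sqrt q\cdot\operatorname{poly}(m/\varepsilon)$ evaluations in total, all estimates in all rounds are within $\tau$, with probability at least $1-\varepsilon/2$. For large $C$ this is at most $q/2$ evaluations, so the whole rule has budget $q$. In Steps 4 and 5, assume that the estimates are accurate.

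**Step 4: the credit of $R$.** Let $\Omega_s=\sum_{j\in R}\omega(y_j)$ at the start of round $s$. If $\Omega_s>0$, then $R$ is itself a candidate. The laws $P_y$ and $P_{y^R}$ can be coupled to agree outside $R$, so $\hat g(R)\le a(R)+\tau$. By (5), the chosen price is at most $(a(R)+\tau)/(c_R\Omega_s)$.

The credit of $R$ in this round is that price times $\Omega_s-\Omega_{s+1}$. Using $1-x\le-\ln x$ in every round except the one in which $\Omega$ vanishes,

$$\sum_{s:\,\Omega_s>0}\frac{\Omega_s-\Omega_{s+1}}{\Omega_s}\le1+\ln\frac{me^\kappa}{e^{-(1+\pi)\kappa}}\le7\kappa.$$

Therefore

$$\sum_{j\in R}x_j\le35\,(a(R)+\tau)\max\{1/\eta_R,\kappa\}.$$

**Step 5: normalization.** Each round credits exactly the estimate of the chosen move. Initially $W(y)\le mz=\frac18$, and at the end $W(y)\ge1-mz=\frac78$. Hence $\sum_jx_j\ge\frac34-J\tau\ge\frac12$, and normalization at most doubles the credits.

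We have $70\tau\max\{1/\eta_R,\kappa\}\le140\tau\sqrt m\le\varepsilon/2$. Inaccurate estimates add at most $\varepsilon/2$ in expectation. So the rejecting branch contributes at most

$$70\,a(R)\max\Big\{\sqrt{8d(R)/\ln q},\ \ln(8m)\Big\}+\varepsilon.$$

Adding the bound from Step 1 completes the proof. ∎

**Proof of Theorem 5.4.** Let $s=\lfloor\log_2(m+1)\rfloor$. Label $2^s-1$ of the players by the non-zero vectors of $\mathbb F_2^s$. For each non-zero $\zeta\in\mathbb F_2^s$, let $R_\zeta$ consist of the players $x$ with $\langle\zeta,x\rangle=1$, together with all unlabelled players.

Let $w(X)$ be $1/s$ times the least number of sets $R_\zeta$ that cover the labelled members of $X$. This function is monotone, and $a(R_\zeta)\le1/s$. A family of these sets covers all labelled players exactly when its vectors $\zeta$ span $\mathbb F_2^s$. Hence $w(M)=1$.

Every player belongs to more than half of the sets $R_\zeta$. For any non-negative payoffs summing to $1$, the average of $\varphi_{R_\zeta}(w)$ over $\zeta$ therefore exceeds $\frac12$. ∎
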